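# Random Rewiring Matches Node Marking on Large Graphs, up to a Polylogarithmic Factor in the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically rewired message-passing neural networks (PR-MPNNs) add and delete sampled edges before passing messages. They separate some graphs that the 1-dimensional Weisfeiler–Leman algorithm cannot, but the power of a given budget of rewired edges has been unknown. We determine it up to a polylogarithmic factor, for separation in distribution with no limit on the number of samples. On all graphs of sufficiently large order $n$, uniformly random rewiring of at most $O(k\log^6 n+\log^{32}n)$ edges separates every pair that marking $k$ nodes separates. It needs three additional layers and is never told which edges changed. Conversely, $2k$ marks separate every pair that a PR-MPNN of budget $k$ separates, whatever priors its upstream MPNN learns. On sufficiently large graphs of bounded degree, $O(k)$ added edges suffice, which is optimal. Hence, on large graphs, learned priors save at most a polylogarithmic factor in the budget, and the patterns that rewiring can count are governed by their feedback vertex number.

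## 1 Introduction

Message-passing graph neural networks (MPNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman algorithm, 1-WL (Morris et al., 2019; Xu et al., 2019). A common remedy is to run an MPNN on many modified copies of the input. *Marking* gives a few nodes special labels (Papp & Wattenhofer, 2022; Qian et al., 2022). *Perturbation* changes the graph itself (Papp et al., 2021; Cotta et al., 2021; Bevilacqua et al., 2022).

Marking is well understood: $k$ marks determine exactly the homomorphism counts of patterns that become forests after deleting at most $k$ nodes (Zhang et al., 2024). Much less is known about perturbation. Qian et al. (2024a) introduced PR-MPNNs, which learn a distribution over sets of $k$ edges to add or delete, and asked how such rewiring affects expressive power. They exhibited graphs on which learned sampling beats uniform sampling and graphs on which it does not. These examples leave open what a budget of $k$ edges achieves on an arbitrary graph.

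The difficulty is that a changed edge carries no label. In a regular graph its endpoints stand out by their degrees, but in general they may look like untouched nodes. The same observation can then arise in many ways, and the differences between two inputs may cancel.

**Present work** We show that this cancellation costs at most a polylogarithmic factor. Throughout, a randomized model *separates* two graphs if its output distributions on them differ.

1. For sufficiently large $n$, uniform rewiring with budget $O(k\log^6n+\log^{32}n)$ simulates $k$ marks on all $n$-order graphs, using three additional layers (Theorem 4.1).
2. For maximum degree $\Delta$ and $n\ge C(k+\Delta^9)$, where $C$ is an absolute constant, $O(\Delta k+\Delta^{10})$ additions and two additional layers suffice (Theorem 4.2).
3. Every PR-MPNN with budget $k$ and an MPNN upstream model is simulated by $2k$ marks, and simulating $k$ marks requires budget $\Omega(k)$ (Propositions 4.3 and 4.4).

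The first item is the main contribution. Its exponents and its threshold on $n$ are large, and we do not claim that few samples suffice.

*In short, on large graphs, rewiring and marking define the same hierarchy up to a polylogarithmic change of level.*

### 1.1 Related Work

**Rewiring and marking** Qian et al. (2024a;b) prove separation and isomorphism-preservation results for probabilistic rewiring, without a general lower bound on its power in terms of the budget. Known comparisons show that marking simulates node deletion (Zhang et al., 2023) and can be strictly stronger (Papp & Wattenhofer, 2022). We prove a simulation in the opposite direction for edge rewiring. Random node features give universality at fixed order (Abboud et al., 2021), and Nerem et al. (2026) study them through expected outputs, as we do here. Such features leave the graph intact.

**Perturbed graphs and reconstruction** Anastos et al. (2024) show that $O(n\log n)$ random flips make the 1-WL coloring of any graph discrete with high probability. That identifies the perturbed graph, whereas we need information about the original. Lovász (1972) and Müller (1977) reconstruct sufficiently dense graphs from edge-deleted copies known up to isomorphism. For vertex-deleted copies known only up to 1-WL equivalence, Arvind et al. (2024) recover connectedness.

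**Techniques** We borrow several ideas. Identifying nodes by their adjacency to nodes of distinctive degree goes back to Babai et al. (1980). Isolating a vector by fixing few coordinates and then inverting the noise there appears in work on witness sets and population recovery (Kushilevitz et al., 1996; Wigderson & Yehudayoff, 2012). Our potentials follow the method of Erdős & Selfridge (1973), and the bounded-degree construction uses the polynomial codes of Kautz & Singleton (1964).

## 2 Background

**Notations** Graphs are simple and undirected, have node set $[n]$, and may carry discrete node labels, which rewiring leaves unchanged. We identify an edge set with its 0/1 vector. For a set $S$ of node pairs, $F\triangle S$ is the graph $F$ with these pairs flipped, and $V(S)$ is the set of their endpoints. We write $d(\cdot,\cdot)$ for Hamming distance over common coordinates and set $\ell=\lceil\log_2n\rceil$.

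**1-dimensional Weisfeiler–Leman algorithm** Let $C_0(v)$ be the label of $v$, and let
$$C_i(v)=\big(C_{i-1}(v),\{\!\{C_{i-1}(u)\mid u\in N(v)\}\!\}\big).$$
The *histogram* $\mathsf{WL}_L(F)$ is the multiset of the colors $C_L(v)$. We always assume $L\ge1$.

**Message-passing graph neural networks** The output of an $L$-layer MPNN is a function of $\mathsf{WL}_L$. On a finite set of graphs, every function of $\mathsf{WL}_L$ is computed by some $L$-layer MPNN (Morris et al., 2019; Xu et al., 2019).

## 3 Rewired and Marked MPNNs

**PR-MPNNs** Following Qian et al. (2024a), an upstream MPNN assigns each pair $\{u,v\}$ a real prior $\theta_{uv}$, a symmetric function of the features of $u$ and $v$ and of their adjacency. Sets $S_1,\dots,S_N$ of prescribed sizes are drawn independently, each from the edges or from the non-edges. The probability of $S_i$ is proportional to $\exp\sum_{e\in S_i}\theta_e$, and different sets may use different priors. A downstream MPNN processes the result.

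The *budget* is $\sum_i|S_i|$, and the *depth* is the larger of the two networks' depths. In our upper bound, the downstream model may also see the original edges and all the $S_i$ as edge labels.

**Uniform rewiring** Our simulations use only constant priors. We add $a$ uniformly chosen non-edges, delete $b$ uniformly chosen edges, and show the downstream model nothing but the resulting graph. Let $\mathsf{Rew}_{K,L}(G)$ list, for every $(a,b)$ with $a+b\le K$, the multiset of $\mathsf{WL}_L(G\triangle S)$ over all such rewirings $S$.

The entry for $(0,0)$ determines the number of edges. Thus, for graphs of equal order, $\mathsf{Rew}_{K,L}(G)\ne\mathsf{Rew}_{K,L}(H)$ exactly when some $L$-layer MPNN has different expected outputs on $G$ and $H$ for some $a+b\le K$. Isomorphic graphs are never separated in this sense.

**Marking** For distinct nodes $v_1,\dots,v_k$, give $v_i$ the additional label $i$ and compute $\mathsf{WL}_L$. Let $\mathsf{Mark}_{k,L}(G)$ be the multiset of these histograms over all such tuples. For $k>n$, read $k$ as $n$.

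## 4 Expressive Power at Every Budget

Our main result makes no assumption on the structure of the graphs.

**Theorem 4.1.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $k,L\ge1$. Let $K(k)=k\ell^6+\ell^{32}$. For all $n$-order graphs $G$ and $H$,*
$$\mathsf{Rew}_{K(k),L+3}(G)=\mathsf{Rew}_{K(k),L+3}(H)\quad\Longrightarrow\quad\mathsf{Mark}_{k,L}(G)=\mathsf{Mark}_{k,L}(H).$$

The proof starts with a marked histogram that occurs with different frequencies in $G$ and $H$. We flip edges so that each mark acquires a unique adjacency pattern to a small set of anchors, most of which 1-WL can locate. If the resulting observation has equal frequencies in the two graphs, some competing explanation must cancel ours. We then either mark the additional flips of that explanation or fix an entry on which the two explanations disagree. Since there are few ways to place the anchors, this process cannot continue indefinitely.

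For bounded degree, a simpler argument removes the dependence on $n$.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $k,L,\Delta\ge1$, and let $G$ and $H$ have maximum degree at most $\Delta$ and order $n\ge C(k+\Delta^9)$. If $\mathsf{Mark}_{k,L}(G)\ne\mathsf{Mark}_{k,L}(H)$, then for some $a\le C(\Delta k+\Delta^{10})$, adding $a$ uniformly random edges gives different distributions of $\mathsf{WL}_{L+2}$.*

In the other direction, marks simulate every choice of priors.

**Proposition 4.3.** *If $G$ and $H$ have equal order and $\mathsf{Mark}_{2k,L}(G)=\mathsf{Mark}_{2k,L}(H)$, then no PR-MPNN of budget at most $k$ and depth at most $L$ separates them.*

The linear dependence on $k$ in both theorems is necessary.

**Proposition 4.4.** *There is $c>0$ such that, for all sufficiently large $k$ and all $n\ge k$, two labeled $n$-order graphs of maximum degree three differ in $\mathsf{Mark}_{k,1}$ but are not separated by any PR-MPNN of budget at most $ck$.*

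These results transfer the theory of marking to rewiring. The *feedback vertex number* of a pattern is the least number of nodes whose deletion leaves a forest.

**Corollary 4.5.** *On graphs of order $n\ge n_0$, the following hold.*

1. *Every pair separated by a PR-MPNN of budget $k$ and depth $L$ is separated by uniform rewiring with budget at most $K(2k)$ and $L+3$ layers.*
2. *With unrestricted depth, uniform rewiring with budgets up to $K(k)$ determines the homomorphism counts of all patterns of feedback vertex number at most $k$.*
3. *Uniform rewiring with four layers and budgets up to $O(n\log^6n)$ determines every graph up to isomorphism, while PR-MPNNs of any depth need budget $\Omega(n)$.*

*Moreover, for each pattern of feedback vertex number greater than $2k$, some two graphs have different homomorphism counts from it and are separated by no PR-MPNN of budget at most $k$.*

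The first item is compatible with the advantage of learning shown by Qian et al. (2024a), which concerns the probability of drawing an informative sample. Our results only guarantee total variation distance at least $n^{-2K}$ at budget $K$, because there are at most $n^{2K}$ equally likely rewirings.

## 5 Conclusion

We located probabilistic rewiring in the marking hierarchy on sufficiently large graphs. The loss in budget is polylogarithmic in general and constant for bounded degree. Neither learned priors nor labels on the changed edges can save more than this. It remains open whether budget $O(k)$ suffices on all graphs, and how many samples the simulation needs.

## A Extended Notation

**Types** For a set $M\subseteq[n]$ of *marks*, the *type* $\mathrm{tp}_M(F)$ is the histogram $\mathsf{WL}_L$ obtained when each $w\in M$ has the additional label $w$. Types have two basic properties.

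- **(T1)** The type determines $F[M]$, the degree of each mark, the multiset of $(\deg v,N(v)\cap M)$ over $v\notin M$, and $\mathrm{tp}_{M'}(F)$ for every $M'\subseteq M$.
- **(T2)** If $V(S)\subseteq M$, then $\mathrm{tp}_M(F)$ and $S$ determine $\mathrm{tp}_M(F\triangle S)$.

The first follows by reading off $C_1$ and by erasing labels. For the second, induct on the round to see that each node's new color is a function of its old color, given the type and $S$. Unmarked nodes keep their neighbors. A mark gains or loses specified marks as neighbors, and their colors can be read from the type. The same induction works if the pairs in $S$ receive edge labels.

An *interface* is a set $I$ of pairs inside $M$. The *rest type* of $F$ is $\sigma=\mathrm{tp}_M(F-I)$, where $F-I$ has all edges in $I$ removed. By (T1) and (T2), we may write a type as a pair $(x,\sigma)$ with $x=F|_I$.

**Signed counts** Fix $G$ and $H$. A *copy* is a graph $\pi G$ or $\pi H$ for a permutation $\pi$ of $[n]$. The symbol $\sum^\pm_X$ sums over all $2\cdot n!$ copies, with sign $+$ for $G$ and $-$ for $H$. Using brackets for indicators, put
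$$\mu(\tau)=\sum\nolimits^\pm_X[\mathrm{tp}_M(X)=\tau].$$
For $k\le n$, we have $\mathsf{Mark}_{k,L}(G)\ne\mathsf{Mark}_{k,L}(H)$ exactly when some type over $[k]$ has $\mu\ne0$.

**Weights** Let $\rho$ be an indeterminate and $\gamma$ a real number. For 0/1 vectors $x,y$, put
$$\kappa(x,y)=\rho^a(\gamma\rho)^b,$$
where passing from $x$ to $y$ takes $a$ additions and $b$ deletions. The *order* $\operatorname{ord}$ of a Laurent series in $\rho$ is its least exponent, with $\operatorname{ord}0=\infty$.

## B Missing Proofs

### B.1 Two auxiliary results

**Lemma B.1.** *Let $\tau$ be a type over $M$ with $\mu(\tau)\ne0$, in which some unmarked node has degree $\delta$ and neighborhood $U$ in $M$. For any $v\notin M$, the type $\tau$ extends to a type $\tau'$ over $M\cup\{v\}$ with $\mu(\tau')\neq0$ in which $v$ has this degree and neighborhood.*

*Proof.* Suppose $\tau$ has $z>0$ such nodes. By symmetry among the positions outside $M$, the values $\mu(\tau')$ of these extensions sum to $z\mu(\tau)/(n-|M|)\ne0$. ∎

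Call a type *$\nu$-visible* if, in every graph of that type, each mark has a color $C_\nu$ shared by no other node. These colors are computed *without* the additional labels.

For a function $\omega$ on $\{0,1\}^I$ and a rest type $\sigma$, define
$$Z(\omega,\sigma)=\sum\nolimits^\pm_X\ \sum_{S\cap I=\emptyset}\kappa(X,X\triangle S)\,\omega(X|_I)\,[X\triangle S\text{ has rest type }\sigma].\tag{1}$$

**Lemma B.2.** *Assume $\mathsf{Rew}_{K,L+\nu}(G)=\mathsf{Rew}_{K,L+\nu}(H)$. Let $\omega(x)=\rho^{-D}T(x)\kappa(x,y)$ for a real polynomial $T$. Suppose $(y',\sigma)$ is $\nu$-visible whenever $y'$ differs from $y$ only within the variables of one monomial of $T$. Then*
$$\operatorname{ord}Z(\omega,\sigma)>K-D.$$
*For $\gamma=0$, only the entries of $\mathsf{Rew}$ without deletions need to agree.*

*Proof.* Let $\tau$ be $\nu$-visible. Let $N_\tau(F)$ count the injections $\varphi\colon M\to[n]$ such that labeling each $\varphi(w)$ by $w$ gives the histogram $\tau$.

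We claim that $N_\tau(F)$ depends only on $\mathsf{WL}_{L+\nu}(F)$. Let $F'$ have the same histogram and let $\varphi$ be counted for $F$. Define $\varphi'(w)$ as the unique node of $F'$ with the color $C_\nu(\varphi(w))$. In both graphs, the added labels are the same function of $C_\nu$. Hence the marked colors after $L$ rounds are the same function of $C_{L+\nu}$, and $\varphi'$ is counted for $F'$. This correspondence is a bijection, proving the claim.

Consequently, the polynomial
$$\sum\nolimits^\pm_X\sum_S\kappa(X,X\triangle S)[\mathrm{tp}_M(X\triangle S)=\tau]$$
has order greater than $K$. For $\tau=(y',\sigma)$, splitting $S$ into its parts inside and outside $I$ shows that it equals $Z(\kappa(\cdot,y'),\sigma)$.

On a single coordinate, the matrix $\kappa$ is the identity modulo $\rho$, so it is invertible over $\mathbb R[[\rho]]$. Thus $x_e\kappa(x_e,y_e)$ is an $\mathbb R[[\rho]]$-linear combination of $\kappa(x_e,0)$ and $\kappa(x_e,1)$. It follows that $T(x)\kappa(x,y)$ is such a combination of functions $\kappa(x,y')$ with $(y',\sigma)$ visible. Linearity of $Z$ finishes the proof. ∎

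### B.2 Proof of Theorem 4.2

We first construct a graph $Y$. Put $r=4\Delta+2$, and let $p$ be the least prime with $p\ge\max\{r^3,\sqrt{k/r^3}\}$. The *hubs* are the pairs $(i,z)\in[r]\times\mathbb F_p$. The *code nodes* are the polynomials over $\mathbb F_p$ of degree at most two whose quadratic coefficient lies in a fixed set of $r^3$ values. There are $m=r^3p^2\ge k$ of them.

Join each code node $\phi$ to the hubs $(i,\phi(i))$. Every hub now has degree $m/p$. Number the hubs $0,\dots,rp-1$, and give hub $i$ another $ri$ code neighbors, using each code node at most once. This can be done greedily, since the total demand and each initial hub degree are below $m/2$.

The graph $Y$ has $O(k+\Delta^9)$ nodes and $O(\Delta k+\Delta^{10})$ edges. The degree of each hub differs by at least $r$ from the degree of every other node. Code nodes have at least $r$ hub neighbors, and any two of their neighborhoods differ in at least $2(r-2)-2\ge r$ hubs.

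View $Y$ as a graph on $[n]$ by adding isolated nodes, and let $F\triangle Y$ have maximum degree at most $2\Delta$. Since $r>4\Delta$, the hubs have unique degrees in $F$, and the code nodes have unique colors after two rounds.

By Lemma B.1, there is a type $(c,\sigma)$ with $\mu(c,\sigma)\ne0$ over a set $M$ that we identify with the hubs and code nodes. Here the interface consists of all pairs inside $M$. Expand
$$\prod_{e\in c}x_e\prod_{e\notin c}(1-x_e),$$
and let $T$ consist of the monomials whose edge sets have maximum degree at most $\Delta$. The omitted monomials vanish on every copy $X$, so $T(X|_I)=[X|_I=c]$.

Take $\gamma=0$, $y=c\cup Y$ and $\omega=T\cdot\kappa(\cdot,y)$. Every monomial of $T$ contains $c$. Hence, for each $y'$ in Lemma B.2, the graph $y'\triangle Y$ has maximum degree at most $\Delta$. The rest type also has maximum degree at most $\Delta$, so $(y',\sigma)$ is 2-visible. But
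$$Z(\omega,\sigma)=\rho^{|Y\setminus c|}\big(\mu(c,\sigma)+\text{terms of positive order}\big)$$
has order at most $|E(Y)|$. By Lemma B.2, the distributions must differ for some $a\le|E(Y)|$. ∎

### B.3 Proof of Theorem 4.1

We may assume $k\le n$. Suppose for a contradiction that the rewiring invariants agree while some type over $[k]$ has $\mu\ne0$. Fix a transcendental $\gamma$, and set
$$t=\ell^6,\qquad g=3\ell,\qquad q=t^4,\qquad s=\lceil\ell^{5/2}\rceil,\qquad h=(t+1)\ell,\qquad A=4t^2h.$$
All estimates are for large $n$, uniformly in $k$, $L$, $G$ and $H$. Note that $A=o(q)$ and $n^{t+1}\le2^h$.

**Anchors and rows** We will choose a set $P$ of $t$ marks, called *anchors*. The *row* of a node $v$ consists of the pairs $\{v,p\}$ with $p\in P\setminus\{v\}$, or of the values on these pairs. For $M\supseteq P$, the interface $I(M)$ is the union of the rows of the marks. Only pairs inside $P$ belong to two rows. We write $x_w$ for the row of $w$ in a vector $x$.

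A *placement* $\alpha$ is a choice of $G$ or $H$ together with an injection of $P$ into its nodes. There are at most $2n^t$ placements, and every copy determines one. A placement determines a graph on $P$ and the multiset $\mathcal R(\alpha)$ of rows of the other $n-t$ nodes.

Each non-anchor mark $w$ will have a *base row* $a_w$ and a *target row* $y_w$. Define
$$\omega_w(x)=\rho^{-d(a_w,y_w)}\,\kappa(x,y_w)\prod_{i=1}^{10\ell}\Big(1-\frac{d(x,a_w)}{i}\Big).$$
Its order is always at least $-t$, and $\omega_w(a_w)$ is a nonzero real number. Say that $w$ *favors* $\alpha$ if $\operatorname{ord}\omega_w(x)<0$ for some $x\in\mathcal R(\alpha)$.

If $y_w$ arises from $a_w$ by independent flips, each of probability at most $1/4$, then
$$\Pr[w\text{ favors }\alpha]\le1/n.\tag{2}$$
Indeed, fix $x$ and put $z=d(x,a_w)$. Negative order requires that $z>10\ell$ and that more than half of these $z$ coordinates are flipped. Markov's inequality, applied to $3^{\text{number of these flips}}$, bounds the probability by $(3/4)^{z/2}\le n^{-2}$. A union bound over $\mathcal R(\alpha)$ gives (2).

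#### The initial target

**Lemma B.3.** *After possibly complementing both graphs, there are*

- *a set $M_0$ of at most $k+16gq$ marks, containing disjoint sets $P,Q_1,\dots,Q_g$ with $|P|=t$ and $|Q_j|=q$,*
- *a copy $F_0$ with $\mu(\mathrm{tp}_{M_0}(F_0))\ne0$, and*
- *a vector $y^0\in\{0,1\}^{I(M_0)}$ and sets of integers $D_1,\dots,D_g$,*

*such that the graph $F^*$, obtained from $F_0$ by overwriting $I(M_0)$ with $y^0$, has the following properties.*

*(a) The row of each mark has distance at least $t/200$ from the row of every other node.*

*(b) Every node of $Q_j$ has degree within $\ell^4$ of $D_j$. At most $8t$ nodes outside $Q_j$ have degree within $3\ell^4$ of $D_j$.*

*(c) For each anchor $p$ and each node $z\ne p$, their numbers of neighbors in some $Q_j$ differ by at least $q/200$.*

*(d) With base rows from $F_0$ and targets from $y^0$, we have $\sum_\alpha2^{|\{w\in M_0\setminus P:\ w\text{ favors }\alpha\}|}\le12n^t$.*

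*Proof. Choosing the marks.* The graphs $G$ and $H$ have the same degree sequence. Complementing both preserves our assumptions, since a histogram determines the histogram of the complement. So assume that at least $n/2$ nodes have degree at most $n/2$.

By averaging over disjoint intervals, there is $d_1\in[n/2,2n/3]$ such that at most $7t$ nodes have degree in $(d_1,d_1+t]$. Using Lemma B.1 and reusing marks where possible, mark a set $Q'$ of $15gq$ nodes whose degrees are as large as possible subject to being at most $d_1$. Let $d_0$ be the least degree in $Q'$. Every node with degree in $(d_0,d_1]$ is now marked.

Each node of $Q'$ has at least $n/3-o(n)$ non-neighbors outside $Q'$. Hence at least $n/40$ outside nodes are non-adjacent to at least $3/10$ of $Q'$. Use Lemma B.1 to mark $t$ of them as $P$. Averaging again, at least $1/15$ of the nodes in $Q'$ have at least $t/4$ non-neighbors in $P$. Divide $gq$ of these into $Q_1,\dots,Q_g$. Let $F_0$ be a copy of the resulting type.

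*Choosing the target.* Flip each pair inside $P$ with probability $1/4$. For each non-anchor mark $v$, we choose two flip probabilities in $[1/50,1/5]$, one for the zeros and one for the ones in its row. As these vary, the expected change of $\deg v$ covers an interval of length $0.18t$. If $v\in\bigcup_jQ_j$, this interval contains $[t/50,7t/200]$.

Put $m=\lfloor t/100\rfloor$. Choose the probabilities so that the expected new degree of $v$ is an integer congruent to $5j\ell^4$ modulo $m$. Here $j$ is the index with $v\in Q_j$, or $j=0$ if there is none. For $j\ge1$, also require the expected change to lie in $[t/50,7t/200]$.

Finally, draw independent uniform signs $\xi_{pj}$. For $v\in Q_j$, add $\xi_{pj}/100$ to the probability that $y^0_{vp}=1$. Given the signs, flips are independent and have probabilities in $[1/100,1/4]$. Without conditioning, the entries of any one row are independent and their means are unchanged.

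*Verification.* Given the signs, the row of a mark and the row of another node differ independently, with probability at least $1/100$, in each of at least $t-2$ columns. Hoeffding's inequality gives (a) with probability $1-o(1)$.

Let $D_j$ consist of the integers in $[d_0+t/50,\,d_1+t/25]$ congruent to $5j\ell^4$ modulo $m$. With probability $1-o(1)$, every non-anchor mark has degree within $\ell^4$ of its mean. Since $5(g+1)\ell^4\le m$, the only possible exceptions in (b) are the $t$ anchors and the at most $7t$ unmarked nodes with degree in $(d_0,d_1+t]$.

For (c), the sign $\xi_{pj}$ shifts the conditional mean of $p$'s count in $Q_j$ by $\pm q/100$. The count of a non-anchor $z$ is fixed. For an anchor $z$, condition on its signs and use its conditional mean. Independently for each $j$, the two means differ by at least $q/100$ with probability at least $1/2$. Thus some $j$ works except with probability $2^{-g}\le n^{-3}$. With probability $1-o(1)$, this holds for all $p,z$, and all counts are within $q/400$ of their conditional means. This proves (c).

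By (2) and conditional independence, the sum in (d) has expectation at most $2n^t(1+1/n)^n\le6n^t$. So (d) holds with probability at least $1/2$, and some outcome satisfies all four properties. ∎

#### Separating a few rows without cancellation

The next lemma handles rows on which too many entries have been fixed.

**Lemma B.4.** *Let $B$ be a set of at most $3000\ell$ rows and $P'$ a set of at least $t/2$ columns. Let $\Pi$ be a finite coordinate set containing distinct coordinates $(w,p)$ for each $w\in B$ and all but at most $t/500$ columns $p\in P'$. Let $\mathcal X$ be a family of at most $2n$ partial 0/1 vectors on $P'$, each undefined in at most $t/500$ columns.*

*For every nonzero $f\colon\{0,1\}^\Pi\to\mathbb Z$, there is $y\in\{0,1\}^\Pi$ with $\sum_xf(x)\kappa(x,y)\ne0$ such that each row of $y$ differs from every other row, and from every member of $\mathcal X$, in at least $s$ columns where both are defined.*

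*Proof.* Take $N=2|B|^2+1$ distinct integers $\lambda\ge2$, called *settings*, and define functions on $\{0,1\}$ by
$$\chi_{\lambda,0}=(1,\lambda^2),\qquad\chi_{\lambda,1}=(\lambda,1).$$
These describe one coordinate of $\kappa$ when additions have weight $\lambda$ and deletions have weight $\lambda^2$. To *prescribe* the value $b$ at an unused coordinate $e$ for $\lambda$, multiply the current function by $\chi_{\lambda,b}(x_e)$ and sum out $x_e$. Starting from $f$, we carry out the following tasks while keeping the function nonzero.

*One task for each two rows $w,w'$.* A setting finishes when it has prescribed $(0,1)$ for these rows in $s$ columns. The vectors
$$\chi_{\lambda,0}\otimes\chi_{\lambda,1}=(\lambda,1,\lambda^3,\lambda^2)$$
for any four settings span $\mathbb R^4$, by the Vandermonde determinant. So, while four settings are unfinished, one of them can use the next column available in both rows without making the function zero. At most three settings remain unfinished.

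*One task for each row $w$.* For each setting, give $x\in\mathcal X$ weight $2^{-i}$, where $i$ counts its disagreements with that setting's prescriptions in this task. The setting finishes when its total weight is at most $2^{-s}$.

Suppose two settings are unfinished and at least $t/3$ columns are available. By Markov's inequality, some available column is defined on at least half the weight for both settings. For each of the two, choose a value that disagrees with at least a quarter of its weight. The corresponding two vectors $\chi$ are linearly independent, so one prescription keeps the function nonzero. It multiplies that setting's weight by at most $7/8$. A setting therefore finishes within $6(s+\ell+1)$ prescriptions, and at most one remains unfinished.

All tasks together use $O(|B|Ns)=O(\ell^{11/2})=o(t)$ columns per row, so enough columns are always available. Since $|B|+3\binom{|B|}2<N$, some setting $\lambda$ finishes every task.

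Apply only the prescriptions of $\lambda$ to $f$. The result is nonzero, because applying the other prescriptions to it gives a nonzero function. The vectors $\chi_{\lambda,0},\chi_{\lambda,1}$ form a basis, so we can prescribe all remaining coordinates for $\lambda$ and obtain a nonzero number. This defines $y$ with the required distances.

The sum $\sum_xf(x)\kappa(x,y)$, viewed as an integer polynomial in the addition and deletion weights, is nonzero at $(\lambda,\lambda^2)$. Since $\gamma$ is transcendental, it remains nonzero under the substitution $(\rho,\gamma\rho)$. ∎

#### States and moves

Let $\mathcal X_0$ be the set of rows of the nodes outside $M_0$ in $F_0$. A *state* consists of:

- marks $M\supseteq M_0$ and a rest type $\sigma$ for the interface $I(M)$;
- a target $y\in\{0,1\}^{I(M)}$ and base rows for the non-anchor marks;
- a set $\Lambda\subseteq I(M)$ of *locked* pairs;
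- an assignment $c\in\{0,1\}^{I(M)\setminus\Pi}$, where $\Pi$ is defined next.

A mark is *heavy* if its row has at least $t/1000$ locked pairs, and *light* otherwise. The *pool* $\Pi$ consists of the unlocked pairs in heavy rows. Let $W$ be the set of light non-anchor marks, and let $J$ be the part of $I(M)$ outside their rows. Define
$$\omega(x)=[x|_\Lambda=c|_\Lambda]\;\kappa(x|_J,y|_J)\prod_{w\in W}\omega_w(x_w),$$
$$V=\sum_{x\in\{0,1\}^\Pi}\mu(c\cup x,\sigma)\,\omega(c\cup x).$$
The *score* of the state is $\operatorname{ord}V$.

The initial state uses $M_0$, the type and base rows of $F_0$, the target $y^0$, and no locks. Its score is at most $t^2$.

Let $\Lambda_P$ be the locks inside $P$, and let $\Lambda_w$ be those in the row of a non-anchor $w$. Let $N_w(\alpha)$ count the members of $\mathcal R(\alpha)$ that agree with $c$ on $\Lambda_w$. We track three quantities:
$$\begin{aligned}
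\operatorname{ex}&=|\Lambda_P|+\sum_{w\notin P}\max\{0,|\Lambda_w|-2\ell\},\\
\Psi&=\sum_\alpha2^{|\{w\in W:\ w\text{ favors }\alpha\}|},\\
\Phi&=\sum_\alpha2^{|\Lambda_P|}\,[\alpha\text{ agrees with }c\text{ on }\Lambda_P]\prod_{w\in[n]\setminus P}\Big(1+\frac{2^{|\Lambda_w|}N_w(\alpha)}{n^2}\Big).
\end{aligned}$$

We now group the terms of (1). For $S$ disjoint from $I(M)$, put $M'=M\cup V(S)$. Let $a'$ denote the rows of the new marks in a graph $X$, and let $\sigma'$ be its rest type over $M'$. By (T1) and (T2), the triple $(S,a',\sigma')$ determines both $\kappa(X,X\triangle S)$ and the rest type of $X\triangle S$ over $M$.

A *candidate* is a tuple $(S,a',\sigma',c')$ for which that rest type is $\sigma$, and where $c'\in\{0,1\}^{I(M)\setminus\Pi}$ agrees with $c$ on $\Lambda$. Its value is
$$V'=\sum_{x\in\{0,1\}^\Pi}\mu(c'\cup x\cup a',\sigma')\,\omega(c'\cup x).$$
Writing $b$ for the number of deletions in $S$, we get
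$$Z(\omega,\sigma)=\sum_{\text{candidates}}\gamma^b\rho^{|S|}V'.\tag{3}$$
The candidate $(\emptyset,\emptyset,\sigma,c)$ contributes $V$. Any other candidate with $|S|+\operatorname{ord}V'\le\operatorname{ord}V$ is called a *rival*. Given a rival, we make one of two moves.

**Expose** If $S\ne\emptyset$, pass to $M'$, $\sigma'$ and $c'\cup a'$, with $a'$ supplying the new base rows. Choose the new targets one at a time. Each must have distance at least $t/200$ from $\mathcal X_0$ and from all current target rows, and must increase $\Psi$ by a factor of at most $1+2/n$.

Such a target exists. Flipping each base entry with probability $1/4$ meets the distance condition with probability at least $1-n^{-2}$. By (2), it multiplies $\Psi$ by at most $1+1/n$ in expectation. Conditioned on the distance requirement, the expected factor is therefore at most $1+2/n$.

Since the factors $\omega_w(a_w)$ are nonzero reals, this move lowers the score by at least $|S|$.

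**Lock** If $S=\emptyset$, then $\sigma'=\sigma$, and $c'$ differs from $c$ at some pair $e\notin\Lambda\cup\Pi$. The current $\Phi$ is the average of its two possible values after locking $e$. Lock $e$ with a value that does not increase $\Phi$, and keep whichever of $c,c'$ has that value. With the old pool and weights, the score does not increase.

If $\operatorname{ex}$ is unchanged, no mark becomes heavy and the move ends. Otherwise we *repair* the state. Update the heavy marks and the pool, and restrict $c$ accordingly. The function $f(x)=\mu(c\cup x,\sigma)$ on the new pool is nonzero, since the retained assignment had nonzero value and the pool has not shrunk. Apply Lemma B.4 with:

- $B$ the heavy marks;
- $P'$ the light anchors;
- $\mathcal X$ consisting of $\mathcal X_0$ and the targets of the light marks, with locked entries and an anchor's own column left undefined.

Replace $y|_\Pi$ by the resulting vector. This changes no target in $W$. It changes the target of a light anchor only in the columns of heavy anchors.

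Let $u$ be the sum of $|S|$ over all expose moves made so far.

**Lemma B.5.** *Every repair satisfies the hypotheses of Lemma B.4. Every reachable state has $\operatorname{ex}\le h$, at most $3000\ell$ heavy marks, score at most $A$, and $u\le A$.*

*Proof.* We induct along the moves. Initially $\Phi\le2n^t(1+1/n)^n\le2^h$, and $\Phi$ never increases. An assignment of nonzero value agrees with some copy on all locks. The placement of that copy contributes at least $2^{\operatorname{ex}}$ to $\Phi$. Hence $\operatorname{ex}\le h$, also immediately before a repair.

Split each lock inside $P$ equally between its two rows. Each heavy row then contributes at least $t/2000$ to $\operatorname{ex}$, so there are at most $3000\ell$ heavy marks. Pairs in the pool are never locked, so no row has more than $t/1000+1$ locks. These bounds give the hypotheses of Lemma B.4. There are at most $h$ repairs, since each follows an increase of $\operatorname{ex}$.

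We have $|J|\le\binom t2+3000\ell t\le t^2$. The value $V$ is $\prod_{w\in W}\omega_w(c_w)$ times a polynomial in $\rho$ of degree at most $|J|$. After a repair, this polynomial is nonzero by Lemma B.4. A repair also removes at most one factor $\omega_w(c_w)$, whose order is at least $-t$. It therefore raises the score by at most $t^2+t\le2t^2$. It follows that
$$\text{score}+u\le t^2+2t^2h.\tag{4}$$

At most $n$ marks are ever added, so Lemma B.3(d) gives $\Psi\le12n^t(1+2/n)^n\le2^h$. Thus at most $h$ marks of $W$ favor any one placement. Each nonzero term of $V$ is realized by a copy and so has order at least $-th$. Hence the score is at least $-th$. Together with (4), this proves the remaining bounds. ∎

#### All marks remain visible

Call $y'$ *admissible* if it differs from $y$ only on locked pairs and on at most $10\ell$ further pairs in each row of $W$.

**Lemma B.6.** *In every reachable state, $(y',\sigma)$ is 3-visible for every admissible $y'$.*

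*Proof. Step 1: the rows stay apart.* We show that each row of $y'$ has distance at least $s/2$ from every other row of $y'$ and from $\mathcal X_0$.

First compare two light rows, or a light row and a member of $\mathcal X_0$. Their distance was at least $t/200$ when the later target was chosen. Repairs have affected at most $3000\ell$ columns. Passing to $y'$ changes at most $t/1000+1+10\ell$ entries per row. The remaining distance is $\Omega(t)$. The same estimate applies to a heavy row and a row added after the last repair.

In all other cases, one row is heavy, and the last repair provided $s$ differing columns that were unlocked in both. Since then $\operatorname{ex}$ has not changed. So the heavy row has gained no locks, and the other row has gained at most $2\ell$. At least $s-12\ell\ge s/2$ differences survive in $y'$.

*Step 2: comparison with $F^*$.* Let $F$ have type $(y',\sigma)$. Undo the expose moves in reverse order, each time restoring the new base rows and flipping $S$. This gives a graph $\tilde F$ with the same rest type over $M_0$ as $F_0$. Outside $I(M)$, the graphs $F$ and $\tilde F$ differ in at most $u$ pairs, all inside $M$.

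By (T1), there is a permutation $\pi$ fixing $M_0$ pointwise such that each $v$ has the same degree and the same neighbors in $M_0$ in $\tilde F-I(M_0)$ as $\pi(v)$ has in $F_0-I(M_0)$. In particular, every node outside $M$ has its row of $F$ in $\mathcal X_0$.

Moreover,
$$|\deg_F(v)-\deg_{F^*}(\pi(v))|\le12\ell,$$
unless $v$ is an anchor, a mark outside $M_0$, an endpoint of one of the at most $u$ differing pairs, or a mark with more than $2\ell$ locks in its row. There are at most $t+4u+h=o(q)$ such exceptions.

Let $U_j$ be the set of nodes whose degree in $F$ is within $2\ell^4$ of $D_j$. It is a union of $C_1$-classes, and Lemma B.3(b) gives $|U_j\triangle Q_j|=o(q)$.

*Step 3: most anchors have unique colors.* A non-anchor $z$ has, up to an error of $u$, as many neighbors in $Q_j$ in $F$ as $\pi(z)$ has in $F^*$.

On the rows of $\bigcup_jQ_j$, the vectors $y'$ and $y^0$ differ in at most $12\ell gq+ht$ entries. Call an anchor *spoiled* if its column contains at least $q/1000$ of these entries. There are $O(\ell^2)$ spoiled anchors.

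Let $p$ be an unspoiled anchor, and let $z\ne p$ be any node other than a spoiled anchor. By Lemma B.3(c), their numbers of neighbors in some $U_j$ differ by at least
$$q/200-2q/1000-o(q)>0.$$
Hence $C_2(p)\ne C_2(z)$. Each spoiled anchor can share its color with at most one unspoiled anchor. So all but $O(\ell^2)$ anchors have unique colors after two rounds.

*Step 4: all marks have unique colors.* By Steps 1 and 2, a mark and any other node differ in their adjacency to at least $s/2$ anchors. Since $\ell^2=o(s)$, one of these anchors has a unique color $C_2$. The two nodes therefore have different colors $C_3$. ∎

#### Completing the proof

Consider any reachable state. Its weight has the form $\omega(x)=\rho^{-D}T(x)\kappa(x,y)$ with $D\le t|M|$. Every monomial of $T$ involves only locked pairs and at most $10\ell$ further pairs per row of $W$. Lemmas B.2 and B.6 give
$$\operatorname{ord}Z(\omega,\sigma)>K(k)-t|M|.$$
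By Lemma B.5, $|M|\le k+16gq+2A$. Hence
$$t|M|+A\le k\ell^6+O(\ell^{31})\le K(k),$$
and so $\operatorname{ord}Z(\omega,\sigma)>A\ge\operatorname{ord}V$.

The leading term of $V$ must therefore cancel in (3), which requires a rival. Thus a move is possible from every reachable state. But every move increases $u$ or $|\Lambda|$, neither ever decreases, and they are bounded by $A$ and $n^2$. This contradiction proves Theorem 4.1. ∎

### B.4 The remaining statements

*Proof of Proposition 4.3.* List the sampled pairs set by set, in every possible order within each set and with every orientation. Each outcome corresponds to the same number of node tuples of length at most $2k$, possibly with repetitions.

Mark the entries of such a tuple. By (T1), the marked histogram determines whether the tuple describes a valid outcome, as well as its unnormalized probability. By (T2) with edge labels, it also determines the downstream output. A tuple with repetitions is an equality pattern together with a shorter injective tuple, so $\mathsf{Mark}_{2k,L}$ determines the multiset of all these histograms. It therefore determines the total weight of each output and the normalizing constant. ∎

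*Proof of Proposition 4.4.* Cai et al. (1992) construct, for every $r$, non-isomorphic labeled graphs of equal order $O(r)$ and maximum degree three that satisfy the same $r$-variable sentences of first-order logic with counting. Choose $r=\Omega(k)$ so that their order is at most $k$, and pad both with isolated nodes to order $n$. Padding preserves the equivalence.

Marking all original nodes determines each graph, so $\mathsf{Mark}_{k,1}$ differs. On the other hand, the frequency of a histogram with $j$ marks is expressible with $j+2$ variables: $j$ for the marks and two for refinement. Hence $\mathsf{Mark}_{r-2,L}$ agrees for every $L$. Now apply Proposition 4.3. ∎

*Proof of Corollary 4.5.* Item 1 combines Proposition 4.3 and Theorem 4.1.

Zhang et al. (2024, Section 3.4) prove that two graphs have the same stable $k$-marking invariant exactly when they have equal homomorphism counts from all patterns of feedback vertex number at most $k$. They also prove that the count of no other pattern is determined by this invariant. Their tuples allow repetitions, which makes no difference by the proof of Proposition 4.3. Combining their result with Theorem 4.1 gives item 2, and combining it with Proposition 4.3 gives the final statement.

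For item 3, $\mathsf{Mark}_{n,1}$ determines the graph by (T1). Apply Theorem 4.1 with $k=n$ and $L=1$, and Proposition 4.4 with $k=n$. ∎
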